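# Layer-wise training with imperfect layers: a sharp performance guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Arnold and Ollivier showed that if the bottom layer of a deep generative model exactly maximizes their *best latent marginal* criterion, then the loss with respect to the global optimum is at most the Kullback–Leibler error of the upper layers. We prove a stronger guarantee, which allows an imperfect bottom layer and in which the error of the next layer is multiplied by a factor smaller than one. For sigmoid networks this factor depends only on the row and column sums of the absolute bottom weights, and not on the width, the data or the upper weights. For real hidden variables the bound is the exact worst case. For binary ones it has the right order for small weights and the right exponential rate for large weights. For deep networks with small weights, we obtain a guarantee independent of both width and depth.

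## Introduction

Deep generative models are often trained in stages: a bottom layer first maps the data to hidden variables, and another model is then fitted to these variables [9]. One would like to know how much is lost compared with training everything together.

Arnold and Ollivier [2, Theorem 1] answered this for a bottom layer optimized jointly with an unrestricted distribution on the hidden variables, the *best latent marginal* (BLM). If the upper layers approximate the BLM with Kullback–Leibler error $\delta$, the loss is at most $\delta$. They point out that this requires exact optimization of the bottom layer. The usual variational bound gives a loss of at most $\varepsilon+\delta$, for a suitably defined optimization error $\varepsilon$. Both bounds count the error of the upper layers in full, so errors add up along a deep network.

Since the bottom layer is noisy, it should hide part of that error. This is known when the data are themselves generated by the bottom layer, through strong data processing inequalities [6, 11, 16]. A training set is generally not of this form, and we will see that the constants of these inequalities can then be wrong even in order of magnitude.

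We show that contraction nevertheless holds for all data, with near-optimality of the bottom layer replacing any assumption on how the data were generated. Section 1 gives the setting. Section 2 states and proves the guarantee (Theorem 3) and relates it to earlier results. Section 3 applies it to networks with many layers and shows to what extent it is optimal.

## 1 Deep generative models

### 1.1 Likelihood and best latent marginal

Let $P_{\mathcal D}$ be the distribution of the data $x$, on a standard Borel space. The hidden variable $h$ lies in $\{0,1\}^d$ or $\mathbb R^d$. The bottom layer is a positive conditional density $K(x|h)=P_{\theta_I}(x|h)$, and the upper layers define a distribution $P=P_{\theta_J}$ on $h$. For a distribution $Q$ on $h$, set

$$
L(\theta_I,Q)=\mathbb E_{x\sim P_{\mathcal D}}\log\int K(x|h)\,Q(dh),\qquad 
\mathcal U^*=\sup_{\theta_I,Q}L(\theta_I,Q).
$$

The training criterion of [2] is this supremum, which we assume finite. No choice of upper layers can exceed it. Hence the loss of $(\theta_I,\theta_J)$ with respect to the global optimum is at most

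$$
\mathrm{gap}:=\mathcal U^*-L(\theta_I,P).
$$

An inference model $q(h|x)$ defines, together with $P_{\mathcal D}$, a joint law of $(x,h)$. Its marginal on $h$, written $q_{\mathcal D}$, is the target given to the upper layers. We assume that $q_{\mathcal D}$ has a finite second moment and that

$$
-A(x)-B|h|^2\le\log K(x|h)\le A(x) \tag{1}
$$

for a constant $B\ge0$ and a $P_{\mathcal D}$-integrable $A\ge0$. Both conditions are automatic for a finite dataset and binary $h$.

Define, under the joint law,

$$
\mathcal F(\theta_I,q)=\mathbb E\log K(x|h)-I(x;h),
$$

where $I$ is mutual information. Jensen's inequality and the identity $\mathbb E_x\mathrm{KL}(q(\cdot|x)\|Q)=I(x;h)+\mathrm{KL}(q_{\mathcal D}\|Q)$ give the variational bound [10, 14]

$$
L(\theta_I,Q)\ge\mathcal F(\theta_I,q)-\mathrm{KL}(q_{\mathcal D}\|Q). \tag{2}
$$

Equality holds when $q$ is the posterior $Q^{\rm cond}(dh|x)\propto K(x|h)Q(dh)$. In particular,

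$$
L(\theta_I,Q)\le\mathcal F(\theta_I,Q^{\rm cond})\le\mathcal U^*. \tag{3}
$$

### 1.2 The bottom layer: sensitivity

For binary $h$, let $h^i$ be $h$ with unit $i$ flipped, and let $\Delta_iF(h)=F(h^i)-F(h)$. Matrix norms are operator norms.

**Definition 1.** The bottom layer has *sensitivity* $(\Lambda,\tau_0)$, with $\Lambda>0$, in the following cases.

- *Real $h$.* For every $x$ in the data, $\log K(x|h)+\Lambda|h|^2/2$ is convex and $C^1$ in $h$, and $\tau_0=0$.
- *Binary $h$.* For every $x$ in the data, $|\Delta_i\log K(x|\cdot)|\le\beta$ and $|\Delta_i\Delta_{i'}\log K(x|\cdot)|\le S_{ii'}$ for $i\ne i'$, where $\beta>0$ and $S$ is symmetric with nonnegative entries, and
$$
\Lambda=11\big(e^\beta(1+\|S\|)-1\big),\qquad \tau_0=\frac{\beta}{1+\beta}.
$$

In a *sigmoid layer*, the bits $x_k$ are independent given $h$, with means $\mathrm{sigm}(b_k+\sum_iW_{ki}h_i)$. The function $u\mapsto x_ku-\log(1+e^u)$ has first derivative in $[-1,1]$ and second derivative in $[-1/4,0]$. So for real $h$ we can take $\Lambda=\|W\|^2/4$. For binary $h$ we can take $\beta=\max_i\sum_k|W_{ki}|$ and $S=|W|^\top|W|/4$, where $|W|$ is the entrywise absolute value.

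We call the layer *$\omega$-bounded* if all row and column sums of $|W|$ are at most $\omega$. Then $\||W|\|\le\omega$, so $\beta\le\omega$ and $\|S\|\le\omega^2/4$, whatever the width.

### 1.3 The upper layers: log-Sobolev inequalities

For $f>0$, let $\mathrm{Ent}_Pf=\mathbb E_P[f\log f]-\mathbb E_Pf\log\mathbb E_Pf$, and let

$$
\mathcal Ef=\frac{|\nabla f|^2}{2f}\quad(\text{real }h),\qquad
\mathcal Ef(h)=\sum_i\frac{(f(h^i)-f(h))_+^2}{f(h^i)}\quad(\text{binary }h).
$$

**Definition 2.** A distribution $P$ satisfies $\mathrm{LS}(C)$, with $C>0$, if $\mathrm{Ent}_Pf\le C\,\mathbb E_P\,\mathcal Ef$ for every bounded $f>0$ (of class $C^1$ in the real case).

A Gaussian with covariance $\sigma^2\mathrm{Id}$ satisfies $\mathrm{LS}(\sigma^2)$ [8].

Every product distribution on $\{0,1\}^d$ satisfies $\mathrm{LS}(1)$. Indeed, subadditivity of entropy [5, Theorem 4.10] reduces this to $d=1$. If $f$ takes the values $u\le v$ with probabilities $p$ and $1-p$, then

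$$
\mathrm{Ent}f\le\mathbb E\big[f\log\tfrac fv-f+v\big]=p\big(u\log\tfrac uv+v-u\big)\le p\,\frac{(v-u)^2}{v}.
$$

We will need such an inequality only *conditionally on the next hidden variable* $z$. When the upper model is a restricted Boltzmann machine (RBM), or begins with a sigmoid layer, $P(h|z)$ is a product distribution. In these cases $C=1$, whatever the upper weights and depth.

## 2 Layer-wise learning with imperfect layers

### 2.1 A stronger guarantee

Write $P(dh)=\int P(dh|z)\,P^\uparrow(dz)$, and let $q_{\mathcal D}^\uparrow(dz)=\int P(dz|h)\,q_{\mathcal D}(dh)$. Set

$$
\delta=\mathrm{KL}(q_{\mathcal D}\|P),\qquad \delta^\uparrow=\mathrm{KL}(q^\uparrow_{\mathcal D}\|P^\uparrow)\le\delta .
$$

Thus $\delta$ is the training error of the upper layers, and $\delta^\uparrow$ is the part of it still visible one layer higher. If $P$ itself satisfies $\mathrm{LS}(C)$, we may take $z$ constant, and then $\delta^\uparrow=0$.

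**Theorem 3.** *Suppose the bottom layer has sensitivity $(\Lambda,\tau_0)$ and each $P(\cdot|z)$ satisfies $\mathrm{LS}(C)$. Put $\kappa=C\Lambda$. Let $q$ be any inference model with $\delta<\infty$ and*

$$
\mathcal F(\theta_I,q)\ge\mathcal U^*-\varepsilon .
$$

*Then for every $\tau\in(0,1]$ with $\tau\ge\tau_0$, the loss with respect to the global optimum is at most*

$$
\mathrm{gap}\le\lambda\Big(\delta+\frac\varepsilon\tau\Big)+(1-\lambda)\,\delta^\uparrow,
\qquad \lambda=\frac{\tau+\kappa}{1+\kappa}. \tag{4}
$$

*In particular:*

- *For binary $h$ with an RBM or a sigmoid layer above it, (4) holds with $\tau=\beta/(1+\beta)$ and*
$$
\lambda=1-\frac1{(1+\beta)(1+\Lambda)}. \tag{5}
$$
- *For real $h$,*
$$
\mathrm{gap}\le\varepsilon+\delta-\frac{\big(\sqrt{\delta-\delta^\uparrow}-\sqrt{\kappa\varepsilon}\big)_+^2}{1+\kappa}. \tag{6}
$$

By (3), the hypothesis on $q$ is met by the following procedure.

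1. Find $(\theta_I,Q)$ within $\varepsilon$ of the optimum of the BLM criterion.
2. Take $q=Q^{\rm cond}$, and train the upper layers on $q_{\mathcal D}$.

The passage from $Q$ to $q_{\mathcal D}$ is called *data incorporation* in [2]. If $\varepsilon=0$, the equality case of (2) forces $q_{\mathcal D}=Q$, and the bound of [2] is $\delta$. Ours is $\lambda\delta+(1-\lambda)\delta^\uparrow$. For the binary architectures of [2], this is strictly smaller whenever $\delta>0$: there $P(h|z)$ has full support, so $\delta^\uparrow=\delta$ only if $q_{\mathcal D}=P$.

Allowing $\varepsilon>0$ has two further uses. First, the theorem applies with $P_{\mathcal D}$ equal to the true distribution when the model was trained on a sample, provided the errors are measured under the true distribution.

Second, for real $h$ and finite data the BLM is typically discrete [13], so that $\delta=\infty$ when $P$ has a density. Adding independent noise $\mathcal N(0,s^2\mathrm{Id})$ to $h$ gives a target with a density. By Jensen's inequality and data processing, this increases $\varepsilon$ by at most $\Lambda ds^2/2$.

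We prove the theorem first for finite data and constant $z$, and then remove these two restrictions.

### 2.2 The tempered BLM bound

Let the data take the values $j=1,\dots,N$ with probabilities $p_j>0$, and write $K_j(h)$ for $K(j|h)$. We use only that the $K_j$ satisfy (1) and Definition 1; they need not come from a normalized density. We drop $\theta_I$ from the notation and put $\mathcal U=\sup_QL(Q)$.

The plan is to join the log-likelihood $L(P)$ to the optimistic value $\mathcal U$ by a path of bounds, and to control the speed along this path.

**Definition 4.** For $v\in\mathbb R^N$ and $t>0$, let

$$
G_v=\sum_jp_je^{v_j}K_j,\qquad 
\Phi(t,v)=t\log\int G_v^{1/t}\,dP-\sum_jp_jv_j .
$$

The *tempered BLM bound* is $M(t)=\inf_v\Phi(t,v)$.

**Proposition 5.** *The infimum is attained and $M$ is convex on $(0,\infty)$. Moreover $M(1)=L(P)$, and $M(t)\ge\mathcal F(q)-t\,\mathrm{KL}(q_{\mathcal D}\|P)$ for every $q$.*

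*Proof.* Adding a constant to all the $v_j$ does not change $\Phi$. On the hyperplane $\sum_j p_jv_j=0$ we have $\Phi(t,v)\ge\max_jv_j-\mathrm{const}$, which tends to infinity with $|v|$. Since $\Phi$ is continuous, the infimum is attained.

The functional $(t,F)\mapsto t\log\int e^{F/t}dP$ is jointly convex by Hölder's inequality, and it is increasing in $F$. Also $\log G_v(h)$ is convex in $v$. So $\Phi$ is jointly convex, and $M$ is convex.

Jensen's inequality gives $\Phi(1,v)\ge L(P)$, with equality for $v_j=-\log\int K_j\,dP$.

Finally, let $\gamma_j(h)$ be the probability of $j$ given $h$ under the joint law defined by $q$. Two more uses of Jensen's inequality give

$$
t\log\int G_v^{1/t}dP\ge\int\log G_v\,dq_{\mathcal D}-t\,\mathrm{KL}(q_{\mathcal D}\|P),
\qquad
\log G_v\ge\sum_j\gamma_j\log\frac{p_je^{v_j}K_j}{\gamma_j}.
$$

The integral of the last sum against $q_{\mathcal D}$ is $\mathcal F(q)+\sum_jp_jv_j$. ∎

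The next proposition says that wherever $G_v$ varies quickly, moving $h$ improves the likelihood. Its proof is deferred to Section 2.6.

**Proposition 6.** *Let $G=G_v$ and $\pi_j=p_je^{v_j}K_j/G$. There is a Markov kernel $h\mapsto\mu_h$ such that*

$$
\Gamma(h):=\sum_j\pi_j(h)\log\frac{\int K_j\,d\mu_h}{K_j(h)}
$$

*satisfies $\mathcal E(G^{1/t})\le\Lambda t^{-2}\,G^{1/t}\,\Gamma$ for all $t\in(0,1]$ with $t\ge\tau_0$. In particular $\Gamma\ge0$.*

No move can raise the likelihood above $\mathcal U$. This limits the variations of $G_v$, and hence the derivative of $M$.

**Proposition 7.** *Suppose $P$ satisfies $\mathrm{LS}(C)$. With $\tau,\lambda$ as in Theorem 3 and $a=\lambda/\tau\ge1$, every $q$ satisfies*

$$
L(P)\ge a\,\mathcal F(q)-(a-1)\,\mathcal U-\lambda\,\mathrm{KL}(q_{\mathcal D}\|P).
$$

*Proof.* Fix $t\in[\tau,1]$ and a minimizer $v$ of $\Phi(t,\cdot)$. Let $R$ be the probability distribution proportional to $G^{1/t}P$, and put $k=\mathrm{KL}(R\|P)$. Since $G$ is bounded, we may differentiate under the integral sign. The equations $\partial_{v_j}\Phi=0$ and direct computation give

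$$
\int\pi_j\,dR=p_j,\qquad 
\partial_t\Phi(t,v)=-k,\qquad 
M(t)+tk=\int\log G\,dR-\sum_jp_jv_j. \tag{7}
$$

Let $Q=\int\mu_h\,R(dh)$, with $\mu_h$ from Proposition 6. By (7), $R_j=\pi_jR/p_j$ is a probability distribution. Hence

$$
\log\int K_j\,dQ
=\log\int\frac{p_j\int K_j\,d\mu_h}{\pi_j(h)}\,R_j(dh)
\ge\int\Big[\log\frac{\int K_j\,d\mu_h}{K_j(h)}+\log G(h)-v_j\Big]R_j(dh).
$$

Multiplying by $p_j$, summing, and using (7) again,

$$
\mathcal U\ge L(Q)\ge\int\Gamma\,dR+M(t)+tk .
$$

On the other hand, $\mathrm{LS}(C)$ applied to $G^{1/t}$, together with Proposition 6, gives $k\le\kappa t^{-2}\int\Gamma\,dR$. So $V=\mathcal U-M$ satisfies

$$
V(t)\ge tk+\frac{t^2k}{\kappa}=\frac{t(t+\kappa)}{\kappa}\,k .
$$

The function $V$ is concave and finite on $(0,\infty)$, hence Lipschitz on $[\tau,1]$. We have $M\le\Phi(\cdot,v)$ with equality at $t$, so $V'(t)=k$ whenever this derivative exists. Therefore, almost everywhere on $[\tau,1]$,

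$$
\frac d{dt}\Big[\frac{t+\kappa}{t}V(t)\Big]=\frac{t+\kappa}{t}\,k-\frac{\kappa}{t^2}V(t)\le0 .
$$

Integrating gives $V(1)\le aV(\tau)$. By Proposition 5, $V(1)=\mathcal U-L(P)$ and $V(\tau)\le\mathcal U-\mathcal F(q)+\tau\,\mathrm{KL}(q_{\mathcal D}\|P)$. ∎

### 2.3 General upper layers and general data

**Proposition 8.** *In the setting of Section 2.2, suppose only that each $P(\cdot|z)$ satisfies $\mathrm{LS}(C)$, and that $\delta<\infty$. Then*

$$
L(P)\ge a\,\mathcal F(q)-(a-1)\,\mathcal U-\lambda\delta-(1-\lambda)\delta^\uparrow. \tag{8}
$$

*Proof.* Draw $j$ from the data, $h$ from $q(\cdot|j)$, and $z$ from $P(\cdot|h)$, so that $z$ has law $q^\uparrow_{\mathcal D}$. Conditioning on $z$ gives a new data distribution on $j$, from which we discard values of probability zero, and a new inference model. Let $L_z$, $\mathcal U_z$, $\mathcal F_z$ be the corresponding quantities. Let $\delta_z$ be the divergence of the conditional law of $h$ from $P(\cdot|z)$.

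Since $j$ and $z$ are independent given $h$, the chain rules give

$$
\mathbb E\,\delta_z=\delta-\delta^\uparrow,\qquad \mathbb E\,\mathcal F_z-I(j;z)=\mathcal F(q).
$$

Let $(Q_z)$ be a measurable family of distributions on $h$, and $\nu$ a distribution on $z$. Inequality (2), with $z$ as the hidden variable, reads

$$
L\Big(\int Q_z\,\nu(dz)\Big)\ge\mathbb E\,L_z(Q_z)-I(j;z)-\mathrm{KL}(q^\uparrow_{\mathcal D}\|\nu). \tag{9}
$$

First take $\nu=q^\uparrow_{\mathcal D}$, and $Q_z$ maximizing $L_z$ up to an arbitrarily small constant. This choice can be made measurably, because the vectors $(\int K_j\,dQ)_j\in(0,\infty)^N$ have a countable dense subset. We obtain

$$
\mathbb E\,\mathcal U_z-I(j;z)\le\mathcal U .
$$

Next take $\nu=P^\uparrow$ and $Q_z=P(\cdot|z)$ in (9), and apply Proposition 7 for almost every $z$:

$$
L(P)\ge a\big(\mathbb E\,\mathcal F_z-I(j;z)\big)-(a-1)\big(\mathbb E\,\mathcal U_z-I(j;z)\big)-\lambda(\delta-\delta^\uparrow)-\delta^\uparrow .
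$$

Since $a\ge1$, this yields (8). ∎

*Proof of Theorem 3.* Take increasingly fine finite partitions of the data space that generate its $\sigma$-field. For each cell $j$ of positive probability in the $n$-th partition, set

$$
K^{(n)}_j(h)=\exp\mathbb E\big[\log K(x|h)\,\big|\,x\in j\big],
$$

where $h$ is fixed and $x\sim P_{\mathcal D}$. These functions satisfy (1) and Definition 1, with the same sensitivity. (A finite-valued average of differentiable convex functions is differentiable and convex, hence $C^1$.)

Convexity of $F\mapsto\log\int e^F dQ$ gives $L^{(n)}(Q)\le L(\theta_I,Q)$ for every $Q$. Thus $\mathcal U^{(n)}\le\mathcal U^*$.

Apply Proposition 8 to the joint law of $(j(x),h)$, where $j(x)$ is the cell of $x$. The values of $\delta$ and $\delta^\uparrow$ are unchanged, and $I(j(x);h)\le I(x;h)$. Hence

$$
L(\theta_I,P)\ge a\big(\mathbb E\log K^{(n)}_{j(x)}(h)-I(x;h)\big)-(a-1)\,\mathcal U^*-\lambda\delta-(1-\lambda)\delta^\uparrow .
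$$

By martingale convergence, $\log K^{(n)}_{j(x)}(h)\to\log K(x|h)$ almost everywhere for $P_{\mathcal D}\otimes q_{\mathcal D}$. Since $\mathcal F(\theta_I,q)$ is finite, so is $I(x;h)$, and the convergence also holds almost surely under the joint law. By (1), the sequence is bounded in absolute value by the uniformly integrable sequence $\mathbb E[A\,|\,j(x)]+B|h|^2$.

So the first parenthesis tends to $\mathcal F(\theta_I,q)\ge\mathcal U^*-\varepsilon$, which proves (4).

Formula (5) is the case $C=1$, $\tau=\tau_0$. For (6), put $s=\delta-\delta^\uparrow$. The right side of (4) equals

$$
\delta^\uparrow+\frac{\varepsilon+\kappa s+\tau s+\kappa\varepsilon/\tau}{1+\kappa},
$$

and its infimum over $\tau\in(0,1]$ is the right side of (6). ∎

### 2.4 Relation with variational bounds

At $\tau=1$, (4) becomes $\mathrm{gap}\le\varepsilon+\delta$. This case is just (2), needs no regularity, and is not new. Inequalities of this type underlie the analysis of alternating minimization in [7]. The identity $\sup\mathcal F=\mathcal U^*$ is the link between likelihood and rate-distortion theory described in [12]. A recent justification of two-stage training [17, Appendix D.4] treats the case where both stages are exact. The content of Theorem 3 is the range $\tau<1$.

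Data incorporation cannot be omitted from the procedure, even for $\tau=1$. Take the identity layer on one bit, and let the data, $Q$ and $P$ give the value $1$ the probabilities $\alpha$, $\alpha^2$ and $\exp(-\alpha^{-3/2})$. As $\alpha\to0$, $Q$ is within $\alpha\log(1/\alpha)\to0$ of the optimum, and $\mathrm{KL}(Q\|P)\to0$. Yet the gap is at least $\alpha^{-1/2}-\log2$.

### 2.5 Relation with strong data processing

Suppose the data have the law $KQ$ obtained by sending some $Q$ through the bottom layer. Then $q=Q^{\rm cond}$ has $\varepsilon=0$ and $q_{\mathcal D}=Q$. For constant $z$, Theorem 3 becomes

$$
\mathrm{KL}(KQ\|KP)\le\lambda\,\mathrm{KL}(Q\|P).
$$

For a layer adding Gaussian noise of variance $s$, letting $\tau\to0$ gives the factor $C/(C+s)$. This is the upper bound of Klartag and Ordentlich [11, Theorem 1.6]; the same factor appears in the analysis of the proximal sampler by Chen, Chewi, Salim and Wibisono [6]. Theorem 3 keeps this constant for arbitrary data, and for every layer with $\Lambda=1/s$. For discrete channels and networks, see [15, 16].

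These earlier inequalities concern an expectation under $KQ$, whereas the gap is an expectation under the data. Proposition 12 below shows that the two problems have different answers.

Some tools of our proof are classical. The limit $t\to0$ of Definition 4 is, formally, the dual form of the BLM criterion due to Lindsay [13]. Differentiating a norm in its exponent and applying a log-Sobolev inequality goes back to Gross [8] and Herbst; related arguments appear in [4, 6]. What we add is the use of the ceiling $\mathcal U$, through local moves, to close the differential inequality for arbitrary data.

### 2.6 Local moves: proof of Proposition 6

*Real case.* Let $u=\nabla\log G(h)=\sum_j\pi_j(h)\nabla\log K_j(h)$, and let $\mu_h$ be the point mass at $h+u/\Lambda$. By Definition 1,

$$
\log K_j(h+u/\Lambda)-\log K_j(h)\ge\frac{u\cdot\nabla\log K_j(h)}{\Lambda}-\frac{|u|^2}{2\Lambda}.
$$

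Averaging over $j$ gives $\Gamma\ge|u|^2/(2\Lambda)$, while $\mathcal E(G^{1/t})=G^{1/t}|u|^2/(2t^2)$.

*Binary case.* Fix $h$, draw $j$ with probabilities $\pi_j(h)$, and set

$$
\xi_i=\frac{K_j(h^i)}{K_j(h)},\qquad \bar\xi_i=\max(1,\xi_i),\qquad m_i=\mathbb E\,\xi_i=\frac{G(h^i)}{G(h)} .
$$

All these numbers lie in $[e^{-\beta},e^\beta]$. Put $\Lambda_0=\Lambda/11\ge e^\beta-1$. Let $\mu_h$ flip each unit $i$ independently, with probability

$$
\alpha_i=\frac{(1-1/m_i)_+}{2\Lambda_0}\le\frac12 .
$$

Flipping the units of a set $T$ one at a time shows that $\log K_j$ changes by at least

$$
\sum_{i\in T}\log\xi_i-\sum_{i<i',\ i,i'\in T}S_{ii'}.
$$

Consequently,

$$
\frac{\int K_j\,d\mu_h}{K_j(h)}\ge\prod_i\big(1+\alpha_i(\xi_i-1)\big)\cdot\tilde{\mathbb E}\exp\Big(-\sum_{i<i',\ i,i'\in T}S_{ii'}\Big),
$$

where under $\tilde{\mathbb E}$ each $i$ belongs to $T$ independently, with probability $\alpha_i\xi_i/(1+\alpha_i(\xi_i-1))\le\alpha_i\bar\xi_i$. By Jensen's inequality, the logarithm of the last factor is at least

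$$
-\tfrac12\|S\|\sum_i\alpha_i^2\bar\xi_i^{\,2}\ge-\tfrac12e^\beta\|S\|\sum_i\alpha_i^2\bar\xi_i .
$$

For the product, use $\log(1+y)\ge y-y^2/(2\min(1,1+y))$, valid for $y>-1$. We have $\min(1,1+\alpha_i(\xi_i-1))\ge\min(1,\xi_i)$, and

$$
\frac{(\xi_i-1)^2}{\min(1,\xi_i)}=\bar\xi_i\,(\xi_i+\xi_i^{-1}-2)\le(e^\beta-1)\,\bar\xi_i .
$$

Together these estimates give

$$
\log\frac{\int K_j\,d\mu_h}{K_j(h)}\ge\sum_i\Big(\alpha_i(\xi_i-1)-\frac{\Lambda_0}2\alpha_i^2\bar\xi_i\Big).
$$

When $\alpha_i>0$ we have $m_i>1$, so $\mathbb E\,\bar\xi_i\le1+m_i\le2m_i$. Averaging over $j$,

$$
\Gamma(h)\ge\sum_{i:\,m_i>1}\big(\alpha_i(m_i-1)-\Lambda_0\alpha_i^2m_i\big)
=\frac1{4\Lambda_0}\sum_{i:\,m_i>1}m_i(1-m_i^{-1})^2 .
$$

For $1<m\le e^\beta$ and $\tau_0\le t\le1$, we have $m^{1/t}\le em$, and $1-m^{-1/t}\le(1-m^{-1})/t$ by Bernoulli's inequality. Hence

$$
\frac{\mathcal E(G^{1/t})(h)}{G(h)^{1/t}}=\sum_{i:\,m_i>1}m_i^{1/t}\big(1-m_i^{-1/t}\big)^2\le\frac{4e\Lambda_0}{t^2}\,\Gamma(h).
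$$

Since $4e<11$, the proposition follows. ∎

## 3 Applications and examples

### 3.1 Networks with many layers

Consider binary variables $x=h^{(0)},h^{(1)},\dots,h^{(n)}$. Layer $k$ is a sigmoid layer $K_k$ generating $h^{(k-1)}$ from $h^{(k)}$, and the top units are independent. Let $P_k$ be the law of $h^{(k)}$ under the final model.

Training proceeds upwards from $D_0=P_{\mathcal D}$. Layer $k$ and its inference model are trained on $D_{k-1}$, with error $\varepsilon_k$ in the sense of Theorem 3, and pass on the target $D_k$. The approximation errors are

$$
r_k=\inf_{K,Q}\mathrm{KL}(D_{k-1}\|KQ)\quad(k\le n),\qquad r_{n+1}=\mathrm{KL}(D_n\|P_n),
$$

where $K$ ranges over the model class of layer $k$. When all $\varepsilon_k$ vanish, repeated use of [2, Theorem 1] bounds the loss by $r_2+\dots+r_{n+1}$.

**Theorem 9.** *Suppose the trained layers are $\omega$-bounded, with $\omega>0$. Put*

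$$
\tau=\frac{\omega}{1+\omega},\qquad \Lambda=11\big(e^\omega(1+\omega^2/4)-1\big),\qquad \lambda(C)=\frac{\tau+C\Lambda}{1+C\Lambda}<1 .
$$

*For all data and all widths, the loss with respect to the global optimum is at most*

$$
\lambda(1)\sum_{k=1}^n\Big(r_{k+1}+\frac{\varepsilon_k}\tau\Big).
$$

*If $\rho:=\omega^2e^\omega<1$, which holds for $\omega\le0.7$, it is also at most*

$$
\sum_{k=1}^n\bar\lambda^{\,k}\Big(r_{k+1}+\frac{\varepsilon_k}\tau\Big)
\le\frac{\bar\lambda}{1-\bar\lambda}\max_k\Big(r_{k+1}+\frac{\varepsilon_k}\tau\Big),
\qquad \bar\lambda=\lambda\Big(\frac1{1-\rho}\Big).
$$

The second bound uses the following proposition. Its proof follows the standard method of decomposing entropy and commuting gradients with conditional expectations (see [3] for diffusions).

**Proposition 10.** *If $P^\uparrow$ satisfies $\mathrm{LS}(C)$ on a binary cube and $P(h|z)$ is an $\omega$-bounded sigmoid layer, then $P$ satisfies $\mathrm{LS}(1+\omega^2e^\omega C)$.*

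*Proof.* Let $\bar f(z)=\mathbb E[f|z]$. Then

$$
\mathrm{Ent}_Pf=\mathbb E\,\mathrm{Ent}_{P(\cdot|z)}f+\mathrm{Ent}_{P^\uparrow}\bar f\le\mathbb E\,\mathcal Ef+C\,\mathbb E\,\mathcal E\bar f .
$$

It suffices to show that $\mathcal E\bar f(z)\le\omega^2e^\omega\,\mathbb E[\mathcal Ef|z]$. We use, for $0<u\le v$,

$$
(\sqrt v-\sqrt u)^2\le(v-u)^2/v\le4(\sqrt v-\sqrt u)^2. \tag{10}
$$

Fix $z$ and define $y_i\ge0$ by $y_i^2=\mathbb E[(\Delta_i\sqrt f)_+^2\,|\,z]$. By (10), $|y|^2\le\mathbb E[\mathcal Ef|z]$.

Fix a unit $l$ of $z$. For $s\in[0,1]$, let $\mathbb E_s$ refer to the product law of $h$ with input $(1-s)z+sz^l$. Its density with respect to $P(\cdot|z)$ is at most $e^\omega$. Its means $m_i$ satisfy $|dm_i/ds|=|W_{il}|\,m_i(1-m_i)$.

Let $f_0,f_1$ be the values of $f$ with $h_i$ set to $0,1$. The Cauchy–Schwarz inequality gives

$$
m_i(1-m_i)\big(\sqrt{f_1}+\sqrt{f_0}\big)^2\le m_if_1+(1-m_i)f_0 .
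$$

Moreover, $m_i(1-m_i)(\sqrt{f_1}-\sqrt{f_0})^2$ is the variance of $\sqrt f$ in $h_i$. It is at most the mean square distance of $\sqrt f$ to $\max(\sqrt{f_0},\sqrt{f_1})$. So its expectation is at most $\mathbb E_s(\Delta_i\sqrt f)_+^2\le e^\omega y_i^2$. By Cauchy–Schwarz again,

$$
\Big|\frac d{ds}\mathbb E_sf\Big|\le\sum_i|W_{il}|\,m_i(1-m_i)\,\mathbb E_s|f_1-f_0|\le e^{\omega/2}\sqrt{\mathbb E_sf}\,\sum_i|W_{il}|\,y_i .
$$

Integrating gives $|\Delta_l\sqrt{\bar f}(z)|\le\frac12e^{\omega/2}\sum_i|W_{il}|y_i$. By (10), $\mathcal E\bar f(z)\le e^\omega\||W|\|^2|y|^2\le\omega^2e^\omega|y|^2$. ∎

*Proof of Theorem 9.* The gap of layer $k$ is $g_k=\mathrm{KL}(D_{k-1}\|P_{k-1})-r_k$, and the same formula gives $g_{n+1}=0$. The loss is at most $g_1$. When Theorem 3 is applied to layer $k$, we have $\delta=r_{k+1}+g_{k+1}$.

For the first bound, take $z=h^{(k+1)}$, or $z$ constant if $k=n$. For $k<n$, the equality case of (2) at layer $k+1$, with $Q=P_{k+1}$, gives

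$$
\delta^\uparrow=\mathcal F(P_{k+1}^{\rm cond})-L(P_{k+1})\le g_{k+1}.
$$

For $k=n$, $\delta^\uparrow=0$. Hence $g_k\le\lambda(1)(r_{k+1}+\varepsilon_k/\tau)+g_{k+1}$, and we sum over $k$.

For the second bound, Proposition 10 and downward induction show that every $P_k$ satisfies $\mathrm{LS}(1/(1-\rho))$. Taking $z$ constant gives $g_k\le\bar\lambda\,(r_{k+1}+\varepsilon_k/\tau+g_{k+1})$, and we iterate. ∎

### 3.2 Sharpness for real hidden variables

**Proposition 11.** *Fix $\Lambda,C>0$, $\varepsilon\ge0$ and $\delta>\delta^\uparrow\ge0$. Over all models with real $h$ satisfying the hypotheses of Theorem 3 with these values, the supremum of the loss equals the right side of (6).*

*Proof.* First let $\delta^\uparrow=0$, with $d=1$ and $z$ constant. The bottom layer is $\mathcal N(h,1/\Lambda)$. The upper models are the Gaussians with a fixed variance $c$, and $P=\mathcal N(0,c)$. The data are $\mathcal N(m,c+1/\Lambda)$, so the global optimum fits them exactly.

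Let $q$ be the posterior for the prior $\mathcal N(m,c)$, translated by $-s$. The translation preserves $I(x;h)$ and lowers $\mathbb E\log K$ by $\Lambda s^2/2$. It gives $q_{\mathcal D}=\mathcal N(m-s,c)$. So the choices $s=\sqrt{2\varepsilon/\Lambda}$ and $m=s+\sqrt{2c\delta}$ realize the prescribed errors. The loss is

$$
\frac{m^2}{2(c+1/\Lambda)}=\frac{\big(\sqrt\varepsilon+\sqrt{c\Lambda\delta}\big)^2}{1+c\Lambda}.
$$

If $\kappa\varepsilon\le\delta$, take $c=C$. Otherwise take $c=\delta/(\Lambda\varepsilon)<C$, which gives the loss $\varepsilon+\delta$. In both cases (6) is an equality.

In general, use this example with upper error $\delta-\delta^\uparrow$. Add an independent second coordinate of the same form, with errors $0$ and $\delta^\uparrow$ and with variance $c'$. Let $z$ be the second coordinate of $h$, so that $P(\cdot|z)$ satisfies $\mathrm{LS}(C)$. The added loss is $\delta^\uparrow c'\Lambda/(1+c'\Lambda)$, which tends to $\delta^\uparrow$ as $c'\to\infty$. ∎

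### 3.3 Sharpness for binary hidden variables

**Proposition 12.** *For every $\beta>0$ and $d\ge1$, there are a sigmoid layer satisfying Definition 1 with this $\beta$ and $S=0$, and a dataset, such that for uniform $P$ we have $\varepsilon=\delta^\uparrow=0$, $\delta>0$, and the loss equals*

$$
\big(1-\log_2(1+e^{-\beta})\big)\,\delta .
$$

*The norm $\|W\|$ can be made arbitrarily small.*

*Proof.* Give each hidden unit its own block of $b$ visible units, with weights $2\beta/b$ and biases $-\beta/b$. Flipping a hidden unit changes the log-probability of each unit of its block by $\pm\beta/b$. So Definition 1 holds with $\beta$ and $S=0$, and $\|W\|=2\beta/\sqrt b$.

Let the dataset be the single all-ones vector, and let the upper models be all product distributions. The BLM is the point mass at the all-ones vector, so $\delta=d\log2$. The loss of the uniform distribution is $-d\log\frac{1+e^{-\beta}}2$. ∎

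In this example, (5) gives $\lambda=O(\beta)$ as $\beta\to0$, and $1-\lambda\ge e^{-\beta}/(11(1+\beta))$ for all $\beta$. The true ratio of the loss to $\delta$ is asymptotic to $\beta/(2\log2)$ for small $\beta$, and is always within $e^{-\beta}/\log2$ of one. So (5) has the right order for small weights and the right exponential rate for large weights. The example also shows that, for binary units, the column sums cannot be replaced with $\|W\|$.

For $b=1$ the layer is a product of binary symmetric channels. Its strong data processing constant at the uniform distribution is $\tanh^2(\beta/2)\sim\beta^2/4$ [1]. This is of smaller order than the loss ratio above, so that constant does not control layer-wise training.

## Conclusions

A nearly optimal bottom layer absorbs a definite fraction of the error of the layer above it, on any data and at any width. We have determined the worst case exactly for real hidden variables, and its leading behavior for binary ones. For sigmoid networks with small weights, the influence of a training error decays geometrically with the height at which it occurs.

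Like the guarantee of Arnold and Ollivier, ours is stated in terms of the errors made at each stage, and does not say how to make them small. For binary layers with large weights the gain over their bound is small, and Proposition 12 shows that this is unavoidable. The exact binary constant, and the largest $\omega$ for which a guarantee independent of depth holds, remain open.

## References

1. R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4:925–939, 1976.
2. L. Arnold and Y. Ollivier. Layer-wise learning of deep generative models. arXiv:1212.1524, 2012.
3. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
4. S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées*, 80:669–696, 2001.
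5. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022. arXiv:2202.06386.
7. I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1:205–237, 1984.
8. L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083, 1975.
9. G. E. Hinton, S. Osindero and Y.-W. Teh. A fast learning algorithm for deep belief nets. *Neural Computation*, 18:1527–1554, 2006.
10. M. D. Hoffman and M. J. Johnson. ELBO surgery: yet another way to carve up the variational evidence lower bound. In *NIPS Workshop on Advances in Approximate Bayesian Inference*, 2016.
11. B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
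12. L. A. Lastras-Montaño. Information theoretic lower bounds on negative log likelihood. In *ICLR*, 2019. arXiv:1904.06395.
13. B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11:86–94, 1983.
14. R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
15. Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025, 2015.
16. M. Raginsky. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. arXiv:1411.3575, 2014.
17. B. Zheng, Y. Luo and T. Hu. Learning discrete autoregressive priors with Wasserstein gradient flow. arXiv:2605.06148, 2026.
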